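# Removing Ill-Conditioning from Embedded MPC: Nearly Linear Online Time after Offline Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods suit embedded model predictive control because they factor no matrices online, but their iteration bounds grow with the ill-conditioning of the data. Selecting a metric offline weakens this dependence. In this paper, we show that offline computation can remove it. We consider problems with horizon $N$ and at most $n$ variables, cost terms and two-sided constraints per stage. After a polynomial-time computation on the matrices, a deterministic first-order method solves each instance in $O(Nn^2\varepsilon^{-1}\log^7(Nn/\varepsilon))$ operations. The accuracy $\varepsilon$ is relative to the constraint widths and to a prescribed cost level, and the constant is absolute. No stability, controllability, strong convexity or constraint qualification is assumed. At fixed accuracy, solving the constrained problem therefore costs only a polylogarithmic factor more than simulating the plant once. The proof combines a redundant multilevel coordinate system for trajectories with a deterministic substitute for variance reduction. Two examples show that metric selection in fast dual ascent cannot give such a bound.

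## 1. Introduction

An embedded model predictive controller solves a quadratic program in every sample. The matrices of this program are known at design time, while the initial state, references and bounds arrive online. Fast dual gradient methods were proposed for this setting by Richter et al. (2013) and Patrinos and Bemporad (2014). Their iteration counts can be certified, see also Giselsson (2012), but the certificates involve the curvature of the dual function and the size of the optimal multipliers. Neither is bounded in terms of the problem dimensions.

Giselsson (2013) proposed to spend offline effort on this difficulty. That paper characterizes the matrices that give a quadratic upper bound on the negative dual function, and selects one by minimizing a ratio of eigenvalues. On an ill-conditioned aircraft model, the gain is up to three orders of magnitude. The approach was developed further in Giselsson and Boyd (2015, 2017). The resulting bounds still depend on the data. This leaves the question of how much ill-conditioning an offline computation of polynomial size can remove.

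Explicit MPC (Bemporad et al., 2002) moves all optimization offline, but may need exponential storage. Active-set methods can be certified exactly for a given controller (Arnström and Axehill, 2022), but this gives no polynomial bound. Data-independent certificates are known for interior point methods (Wu and Braatz, 2023; Wu et al., 2024, 2025). Their Riccati implementation takes $O(N^{1.5}n^{3.5}\log(Nn/\varepsilon))$ operations for horizon $N$ and stage dimension $n$. The randomized interior point methods for small treewidth of Dong et al. (2021) and Gu and Song (2022), extended to quadratic programs by Gu et al. (2023), are nearly linear in $N$. Their bounds grow at least as $Nn^{2.5}$, whatever the exponent of matrix multiplication, and depend logarithmically on the geometry of the feasible set. All these interior point methods factor matrices online.

In this paper, we prove that $\widetilde O(Nn^2/\varepsilon)$ online operations suffice, deterministically and for all data (Theorem 11). Here $Nn^2$ is the size of the data. It is also the order of the cost of one simulation over the horizon, or of one fast dual gradient iteration. We know of no earlier bound for this problem that is both nearly linear in $Nn^2$ and free of condition numbers. The interior point bounds need no offline phase, and they remain better at high accuracy.

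The proof has two parts. Offline, we construct coordinates in which every trajectory of bounded cost and constraint usage has bounded coefficients. The construction is a hierarchical basis (Yserentant, 1986), made redundant so that it can follow any distribution of the cost over time. It plays the role that generalized preconditioners play for network flows in Sherman (2016). Its weights are related to those of Kiefer and Wolfowitz (1960) and Lewis (1978), and we find them by a reweighting argument in the style of Christiano et al. (2011).

Online, we use a multiplier method whose primal metric depends on the multipliers. That idea is due to Sherman (2017), see also Jambulapati and Tian (2023). Used alone, it loses a factor $\sqrt n$. For matrix games over one Euclidean ball, Carmon et al. (2019) remove such a factor by randomized variance reduction. We obtain the same saving without randomness, on many coupled balls, by using stored Gram matrices. The auxiliary sequence that Nemirovski et al. (2009) use to analyze sampling errors becomes part of our algorithm, where it selects the samples.

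## 2. Preliminaries and Notation

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, $\Pi_X$ is the Euclidean projection onto $X$, and $\log$ is the natural logarithm. For numbers $W_t$ and an index set $I$, we write $W(I)=\sum_{t\in I}W_t$. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides powers of $\log(Nn/\varepsilon)$. An *operation* is an exact real arithmetic operation, comparison, square root or exponential.

### 2.2 Preliminaries

Let $X$ be compact and convex, $\xi\in X$, and $m>0$. Define
$$F_\xi(H,m)=\max_{\zeta\in X}\Big\{-\langle H,\zeta-\xi\rangle-\tfrac m2\|\zeta-\xi\|^2\Big\}.$$
The maximizer is $\Pi_X(\xi-H/m)$. Clearly $F_\xi(0,m)=0$, and $F_\xi$ is nonincreasing in $m$.

**Lemma 1.** *Let $\zeta$ and $\zeta'$ be the maximizers at $(H,m)$ and $(H+g,m')$. Then*
$$F_\xi(H+g,m')\le F_\xi(H,m)-\langle g,\zeta'-\xi\rangle-\tfrac{m'-m}2\|\zeta'-\xi\|^2-\tfrac m2\|\zeta'-\zeta\|^2,\tag{1}$$
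$$F_\xi(H+g,m)\le F_\xi(H,m)-\langle g,\zeta-\xi\rangle+\tfrac1{2m}\|g\|^2.\tag{2}$$

*Proof.* Strong concavity gives
$$-\langle H,\zeta'-\xi\rangle-\tfrac m2\|\zeta'-\xi\|^2\le F_\xi(H,m)-\tfrac m2\|\zeta'-\zeta\|^2,$$
which rearranges to (1). For (2), put $m'=m$ and use $-\langle g,\zeta'-\zeta\rangle-\frac m2\|\zeta'-\zeta\|^2\le\|g\|^2/(2m)$. ∎

**Lemma 2.** *Let $p>0$, $W=\frac1p\sum_i\cosh Y_i$ and $W^+=\frac1p\sum_i\cosh(Y_i+\Delta_i)$. Let $U\ge We^{\|\Delta\|_\infty}$ and $h=(\sqrt U-\sqrt W)^2$. Then*
$$W^+-W\le\frac1p\sum_i\Delta_i\sinh Y_i+2h,\qquad |W^+-W|\le h+2\sqrt{Wh}.$$

*Proof.* Put $a=\|\Delta\|_\infty$. By the addition formula and $|\sinh|\le\cosh$, the first-order remainder is at most $W(e^a-1-a)$. The function $2(e^{a/2}-1)^2-(e^a-1-a)$ vanishes at zero and has derivative $(e^{a/2}-1)^2$. The remainder is therefore at most $2W(e^{a/2}-1)^2\le2h$. Similarly, $|W^+-W|\le W(e^a-1)\le U-W=h+2\sqrt{Wh}$. ∎

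## 3. Problem formulation

Let $z_t=(x_t,u_t)$ and $z=(z_1,\dots,z_N)$. We study
$$\begin{array}{ll}\text{minimize}&J(z)=\|Cz-r\|^2\\ \text{subject to}&x_1=\bar x,\quad x_{t+1}=\Phi_tx_t+\Gamma_tu_t+f_t\quad(t<N),\\&\underline d\le Bz\le\bar d,\end{array}\tag{3}$$
where $B=\operatorname{blkdiag}(B_t)$ and $C=\operatorname{blkdiag}(C_t)$. The integer $n\ge2$ bounds the dimension of $z_t$ and the numbers of rows of $B_t$ and $C_t$.

The matrices and a cost level $V>0$ are given offline. The vectors $\bar x,f_t,r,\underline d,\bar d$ are given online. We measure infeasibility by
$$\operatorname{viol}(z)=\max_i\operatorname{dist}\big((Bz)_i,[\underline d_i,\bar d_i]\big).$$

**Assumption 3.**

(a) $\bar d_i-\underline d_i\le2$ for every $i$.

(b) Problem (3) has a minimizer $z^\star$, and $J^\star=J(z^\star)\le V$.

**Remark 4.** Part (a) scales each constraint by its width and so fixes the unit of $\operatorname{viol}$. A one-sided constraint must first be given a valid opposite bound. The level $V$ fixes the unit of cost error, and Corollary 13 treats relative error. The matrices are arbitrary. Semidefinite costs, terminal ingredients and mixed state and input constraints are all covered. So are quadratically penalized soft constraints, with the slacks as additional inputs.

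By adding empty stages, and zero rows with bounds $\pm1$, we arrange that $N=2^K$ and that each $B_t$ has exactly $n$ rows. By scaling $C$ and $r$, we take $V=1$ in the proofs unless stated otherwise. We set
$$p=Nn,\quad\sigma=7n\log(2p),\quad L=3\sqrt{2\sigma},\quad\Lambda=2(K+1)^2,\quad\Omega=324\Lambda(K+1).\tag{4}$$

## 4. Trajectory space properties

In this section, we construct the offline coordinates.

For an interval $I$ of stages, let $\mathcal Z_I$ be the space of all $z$ that vanish outside $I$, have $x_1=0$, and satisfy $x_{t+1}=\Phi_tx_t+\Gamma_tu_t$ whenever $t,t+1\in I$. Put $I_0=\{1,\dots,N\}$ and $\mathcal Z=\mathcal Z_{I_0}$. The difference of two solutions of the dynamics in (3) lies in $\mathcal Z$.

For $z\in\mathcal Z$, let $z_I\in\mathcal Z_I$ be obtained by setting the stages outside $I$ to zero. Let $\partial_Iz$ be the pair formed by the first and last stage vectors of $z$ in $I$. It has dimension at most $2n$. Since only consecutive stages are coupled,
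$$z\in\mathcal Z_I\ \text{ and }\ \partial_Iz=0\quad\Longrightarrow\quad z\in\mathcal Z.\tag{5}$$

Given an integer $j\ge0$ and positive weights $w_i$ on the constraint rows in $I$, define the energy
$$\mathcal E(z)=\sum_iw_i(Bz)_i^2+\sigma2^j\|Cz\|^2,\qquad z\in\mathcal Z_I.$$
We call $z\in\mathcal Z_I$ *harmonic* if it minimizes $\mathcal E$ among the elements of $\mathcal Z_I$ with the same end values.

**Lemma 5.** *For every $I$ and $j$, there are weights with $\sum_iw_i\le\sigma$ such that $\|Bz\|_\infty^2\le\mathcal E(z)$ for all harmonic $z$. They can be computed in a number of operations polynomial in $p$.*

*Proof.* Start with $w_i=1/p$. As long as some row $i$ and some harmonic $z$ satisfy $(Bz)_i^2>\mathcal E(z)$, double $w_i$. Since $\mathcal E(z)\ge w_i(Bz)_i^2$, only weights below one are doubled. Hence all weights stay below two, and there are $O(p\log(2p))$ doublings. It remains to bound the sum of the weights.

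For $e\in\partial_I\mathcal Z_I$, let $z(e)$ be the harmonic element of least Euclidean norm with end values $e$. It is linear in $e$, so $\mathcal S(e)=\mathcal E(z(e))$ is a quadratic form. Its kernel consists of the end values of the elements with $Bz=0$ and $Cz=0$, and thus does not depend on the weights. We regard $\mathcal S$ as a positive definite matrix on a fixed complement of this kernel. Its order is at most $2n$.

Consider a doubling of $w_i$, and let $\ell^Te=(Bz(e))_i$. This functional vanishes on the kernel, and the doubling condition says that $\ell^T\mathcal S^{-1}\ell>1$. The condition can therefore be tested by linear algebra in dimension at most $p$.

Every element with end values $e$ has the form $z(e)+z'$ with $\partial_Iz'=0$, and its energy is $\mathcal S(e)+\mathcal E(z')$. With $a=(Bz')_i$, its energy after the doubling is at least
$$\mathcal S(e)+w_ia^2+w_i(\ell^Te+a)^2\ge\mathcal S(e)+\tfrac{w_i}2(\ell^Te)^2.$$
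So $\det\mathcal S$ grows by a factor of at least $1+w_i/2\ge e^{w_i/3}$, while the total weight grows by $w_i$.

The final energy is at most $2p$ times the initial energy. Hence $\log\det\mathcal S$ grows by at most $2n\log(2p)$ overall. The final total weight is at most $1+6n\log(2p)\le\sigma$. ∎

We apply the lemma to all dyadic intervals, that is, those obtained from $I_0$ by repeated halving. The index $j$ is needed because we do not know offline how much of the cost will be spent in a given interval.

**Theorem 6.** *In a number of operations polynomial in $p$, one can compute matrices $T_\alpha$, intervals $I_\alpha$ and numbers $\omega_\alpha>0$ with the following properties.*

(a) *Each $T_\alpha$ has at most $6n$ columns. They lie in $\mathcal Z$ and vanish outside $I_\alpha$. Each stage belongs to $I_\alpha$ for at most $\Lambda-1$ indices $\alpha$.*

(b) *Every row of $BT_\alpha$ has norm at most $L$.*

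(c) *$\|C\sum_\alpha T_\alpha\xi_\alpha\|^2\le\sum_\alpha\omega_\alpha\|\xi_\alpha\|^2$ for all $\xi$.*

(d) *If $z\in\mathcal Z$, $\|Bz\|_\infty\le1$ and $\|Cz\|\le1$, then there is a $\xi$ with*
$$B\sum_\alpha T_\alpha\xi_\alpha=Bz,\quad C\sum_\alpha T_\alpha\xi_\alpha=Cz,\quad\max_\alpha\|\xi_\alpha\|\le1,\quad\sum_\alpha\omega_\alpha\|\xi_\alpha\|^2\le\Omega.$$

*Proof.* For each dyadic $I$ and $0\le j\le K$, let $\mathcal E_{I,j}$ be the energy from Lemma 5. For $z\in\mathcal Z$, let $P_{I,j}z$ be the least-norm harmonic element with end values $\partial_Iz$, and put
$$|z|_{I,j}^2=\mathcal E_{I,j}(P_{I,j}z)/(2\sigma).$$
This quadratic form has rank at most $2n$, and
$$\|BP_{I,j}z\|_\infty^2\le2\sigma|z|_{I,j}^2,\qquad\|CP_{I,j}z\|^2\le2^{1-j}|z|_{I,j}^2.\tag{6}$$
Since $\mathcal E_{I,j}(P_{I,j}z)\le\mathcal E_{I,j}(z_I)$, we also have
$$\|Bz\|_\infty\le1\ \text{ and }\ \|Cz_I\|^2\le2^{-j}\quad\Longrightarrow\quad|z|_{I,j}\le1.\tag{7}$$

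*Construction.* We define linear maps $D_\alpha$ on $\mathcal Z$, each with an interval $I_\alpha$ and a level $j_\alpha$. The *root* map is $P_{I_0,0}$, with interval $I_0$ and level $0$. For each dyadic $I$ with $|I|\ge2$ and halves $I',I''$, we add the following maps, with interval $I$ and level $j$:
$$\begin{array}{lll}\textit{refinement:}&P_{I,j}-P_{I,j-1},&1\le j\le K,\\ \textit{split:}&P_{I',j}+P_{I'',j}-P_{I,j},&0\le j\le K.\end{array}$$
By (5), $z_I-P_{I,j}z\in\mathcal Z$. As $z_I=z_{I'}+z_{I''}$, every $D_\alpha$ maps into $\mathcal Z$. Each stage lies in $I_\alpha$ for at most $K(2K+1)+1\le\Lambda-1$ indices.

Let $\varphi_\alpha(z)$ be the mean of the one, two or three forms $|z|^2_{\cdot,\cdot}$ that belong to the terms of $D_\alpha$. It has rank at most $6n$. By (6) and the triangle inequality,
$$\|BD_\alpha z\|_\infty^2\le L^2\varphi_\alpha(z),\qquad\|CD_\alpha z\|^2\le36\cdot2^{-j_\alpha}\varphi_\alpha(z).\tag{8}$$
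Choose $\varphi_\alpha$-orthonormal vectors $z^1,z^2,\dots$ that span $\mathcal Z$ modulo the kernel of $\varphi_\alpha$. Let $T_\alpha$ have the columns $D_\alpha z^k$, and put $\omega_\alpha=36\Lambda2^{-j_\alpha}$. Then (a) holds, and (8) gives (b). The Cauchy–Schwarz inequality, applied stage by stage, gives
$$\Big\|C\sum_\alpha T_\alpha\xi_\alpha\Big\|^2\le\Lambda\sum_\alpha\|CT_\alpha\xi_\alpha\|^2,$$
so (8) also gives (c).

*Representation.* Let $z$ be as in (d). Let $j(I)$ be the largest $j\in\{0,\dots,K\}$ with $\|Cz_I\|^2\le2^{-j}$. Then
$$2^{-j(I)}\le2\|Cz_I\|^2+1/N.\tag{9}$$
Let $j^-(I)$ be the value of $j(\cdot)$ at the parent of $I$, with $j^-(I_0)=0$. Note that $j^-(I)\le j(I)$.

We call the following maps *active*: the root map, the refinements of $I$ with $j^-(I)<j\le j(I)$, and the split of $I$ at level $j(I)$. The active refinements and the active split of $I$ sum to
$$P_{I',j^-(I')}+P_{I'',j^-(I'')}-P_{I,j^-(I)}.$$
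For a single stage $I$, we have $P_{I,j}z=z_I$. Summing over the tree therefore gives $z=\sum_{\alpha\text{ active}}D_\alpha z$.

For active $\alpha$, let $\xi_\alpha$ be the coordinates of $z$ in the basis $z^k$, modulo the kernel of $\varphi_\alpha$. For other $\alpha$, let $\xi_\alpha=0$. By (8), $BD_\alpha$ and $CD_\alpha$ vanish on that kernel, which proves the two identities in (d). By (7), $\|\xi_\alpha\|^2=\varphi_\alpha(z)\le1$ for active $\alpha$.

Finally, we sum $2^{-j_\alpha}$ over the active maps. The root map and the refinements of $I_0$ contribute at most $2$. The split of $I$ and the refinements of its two halves contribute at most $3\cdot2^{-j(I)}$. By (9), the sum of $2^{-j(I)}$ over the intervals of a given length is at most $3$. The total is at most $2+9K$, and $36\Lambda(2+9K)\le\Omega$. ∎

## 5. A multiplier method with greedy corrections

Theorem 6 leads to problems of the form
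$$\text{minimize }q(\xi)\quad\text{subject to}\quad A\xi+b=0,\quad\xi_\alpha\in X_\alpha\ \text{ for all }\alpha,\tag{10}$$
where $A\xi=\sum_\alpha A_\alpha\xi_\alpha$ and the $p$ rows are grouped into $N$ stages of $n$ rows.

**Assumption 7.**

(a) Each $X_\alpha$ is a closed convex subset of the unit ball and contains $0$.

(b) The rows of $A_\alpha$ have norm at most $L$ and vanish outside a nonempty set $I_\alpha$ of stages. Each stage belongs to $I_\alpha$ for at most $\Lambda$ indices $\alpha$.

(c) The function $q\ge0$ is convex and differentiable. For some $\omega_\alpha\ge0$ and all $\xi,\Delta$,
$$q(\xi+\Delta)\le q(\xi)+\langle\nabla q(\xi),\Delta\rangle+\sum_\alpha\omega_\alpha\|\Delta_\alpha\|^2.$$

(d) There is a feasible $\xi^\star$ with $q(\xi^\star)\le1$ and $\sum_\alpha\omega_\alpha\|\xi^\star_\alpha\|^2\le\Omega$.

The method makes $M$ passes of $S$ steps each. The multipliers $\mu$ are computed once per pass from the accumulated residual $Y$. Within a pass, they are corrected only in the row of largest residual in each stage. In each block, this correction $v_\alpha$ is replaced by a multiple $\hat v_\alpha$ of a single row. The replacement error accumulates in $E_\alpha$ and guides the later choices.

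---

**Algorithm 1. Multiplier method with greedy corrections**

Set $G=0$, $Y=0$, $\eta=1/(30\Lambda L\sqrt S)$ and $\theta=1/(30\Lambda L^2)$.

**Repeat** $M$ times:

1. For all $t$ and $\alpha$, set
$$W_t=\frac1p\sum_{i\text{ in stage }t}\cosh Y_i,\qquad m_\alpha=W(I_\alpha)+16\omega_\alpha,\qquad\xi_\alpha=\Pi_{X_\alpha}(-G_\alpha/m_\alpha).$$
2. Set $\kappa_t=\Lambda-\frac12\sum_{\alpha:\,t\in I_\alpha}\|\xi_\alpha\|^2$, and $\mu_i=\kappa_t\sinh(Y_i)/p$ for $i$ in stage $t$. Set $g=\eta A^T\mu+\nabla q(\xi)/S$.
3. Set $H=E=0$ and $U=W$. **For** $s=1,\dots,S$:
   - (a) Set $H\leftarrow H+g$ and $m_\alpha^s=\frac18\big(U(I_\alpha)+16\omega_\alpha(1+s/S)\big)$.
   - (b) Set $\zeta_\alpha=\Pi_{X_\alpha}(\xi_\alpha-H_\alpha/m_\alpha^s)$, $\tilde\zeta_\alpha=\Pi_{X_\alpha}(\xi_\alpha-E_\alpha/m_\alpha^s)$ and $y=A\zeta+b$.
   - (c) In each stage $t$, choose a row $i_t$ that maximizes $|y_i|$. Set $\beta_t=|y_{i_t}|$ and $\delta_t=\theta U_t\beta_t$. Let $a_{t\alpha}^T$ be row $i_t$ of $A_\alpha$, multiplied by $\operatorname{sign}(y_{i_t})$.
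   - (d) For each $\alpha$, choose $\tau\in I_\alpha$ that maximizes $\langle a_{\tau\alpha},\zeta_\alpha-\tilde\zeta_\alpha\rangle$. Set $v_\alpha=\sum_{t\in I_\alpha}\delta_ta_{t\alpha}$ and $\hat v_\alpha=\delta(I_\alpha)a_{\tau\alpha}$.
   - (e) Set $H\leftarrow H+\hat v$, $E\leftarrow E+v-\hat v$, $Y\leftarrow Y+\eta y$ and $U_t\leftarrow U_t(1+\eta\beta_t)^2$.
4. Set $G\leftarrow G+H+E$.

**Return** the mean $\hat\xi$ of the $MS$ vectors $\zeta$.

---

The analysis uses the potential
$$\Psi=\Lambda\sum_tW_t+\sum_\alpha\Big(F_0(G_\alpha,m_\alpha)+\langle G_\alpha,\xi_\alpha^\star\rangle\Big),$$
where $F_0$ is taken over $X_\alpha$, and $W$ and $m$ are computed from $Y$ as in Step 1.

**Lemma 8.** *Suppose that Assumption 7 holds. Let $\Psi$ and $\Psi^+$ be the potentials before and after a pass, and let $\bar\zeta$ be the mean of the vectors $\zeta$ in that pass. Then*
$$\Psi^+-\Psi\le q(\xi^\star)-q(\bar\zeta).$$

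*Proof.* A superscript $+$ marks values after the pass, with Step 1 applied again. A superscript $s$ marks the values used in step $s$. Thus $U^1=W$, and $U^{S+1}$ is the final value of $U$. Put
$$Q_t=\theta\sum_sU_t^s(\beta_t^s)^2,\qquad h_t=\Big(\sqrt{U_t^{S+1}}-\sqrt{W_t}\Big)^2.$$
We will see that the corrections lower the potential by $\sum_tQ_t$, and that this pays for the error terms.

*The stage weights.* Since $y^s=A(\zeta^s-\xi^\star)$, we have $\beta_t^s\le2\Lambda L$ and so $\eta\beta_t^s\le1$. As $(1+a)^2\ge e^a$ on $[0,1]$,
$$U_t^{S+1}\ge W_t\exp\Big(\eta\sum_s\beta_t^s\Big).$$
Hence Lemma 2 applies in each stage, with $\Delta=\eta\sum_sy^s$ and $h=h_t$. Since $0\le\kappa_t\le\Lambda$, it gives
$$\sum_t\kappa_t(W_t^+-W_t)\le\eta\sum_s\langle\mu,y^s\rangle+2\Lambda\sum_th_t.\tag{11}$$
Moreover, $\sqrt{U_t^{s+1}}-\sqrt{U_t^s}=\eta\beta_t^s\sqrt{U_t^s}$. By Cauchy–Schwarz,
$$h_t\le S\eta^2Q_t/\theta=Q_t/(30\Lambda).\tag{12}$$

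*The steps within the pass.* Fix $\alpha$ and drop it from the notation. Put $m^0=m/8$, so that $m^s-m^{s-1}\ge2\omega/S$ for $s\ge1$. We follow the quantity
$$F_\xi(H,m^s)+F_\xi(E,m^s),$$
which is zero at $s=0$. Apply (1) and monotonicity in $m$ to Step 3(a), and apply (2) to Step 3(e). The increase in step $s$ is then at most
$$-\langle g+\hat v^s,\zeta^s-\xi\rangle-\langle v^s-\hat v^s,\tilde\zeta^s-\xi\rangle-\frac\omega S\|\zeta^s-\xi\|^2+\frac{\|\hat v^s\|^2+\|v^s-\hat v^s\|^2}{2m^s}.$$
The choice of $\tau$ ensures $\langle\hat v^s-v^s,\zeta^s-\tilde\zeta^s\rangle\ge0$. So the first two terms sum to at most $-\langle g+v^s,\zeta^s-\xi\rangle$.

Both $v^s$ and $\hat v^s$ have norm at most $L\delta^s(I)$, and $m^s\ge U^s(I)/8$. By Cauchy–Schwarz, the last term is at most
$$\frac{20L^2\delta^s(I)^2}{U^s(I)}\le20L^2\theta^2\sum_{t\in I}U_t^s(\beta_t^s)^2.$$
These bounds sum over $s$ to $2Q(I)/(3\Lambda)$.

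At the end of the pass, $H+E=G^+-G=\sum_s(g+v^s)$. Put $\rho=\|\xi^+-\xi\|\le2$. Inserting $\xi^+$ in both maxima shows that the quantity we follow ends at a value of at least $-\langle G^+-G,\xi^+-\xi\rangle-m^S\rho^2$. Using also convexity of the squared norm, we obtain
$$-\langle G^+-G,\xi^+\rangle\le-\sum_s\langle g+v^s,\zeta^s\rangle-\omega\|\bar\zeta-\xi\|^2+m^S\rho^2+\frac{2Q(I)}{3\Lambda}.\tag{13}$$

*The change of metric.* By (1) with center $0$, and since $\big|\|\xi^+\|^2-\|\xi\|^2\big|\le2\rho$,
$$F_0(G^+,m^+)-F_0(G,m)\le-\langle G^+-G,\xi^+\rangle-\tfrac{m^+-m}2\|\xi\|^2+|m^+-m|\rho-\tfrac m2\rho^2.\tag{14}$$
From $U_t^S\le U_t^{S+1}\le2W_t+2h_t$ we get $m^S\le(m+h(I))/4$, and so
$$m^S\rho^2\le\tfrac m4\rho^2+h(I).$$
Lemma 2 and Cauchy–Schwarz give $|m^+-m|\le h(I)+2\sqrt{m\,h(I)}$, and so
$$|m^+-m|\rho\le\tfrac m4\rho^2+6h(I).$$
When we insert (13) and these two bounds in (14), the terms in $\rho^2$ cancel. The term of $\Psi$ that belongs to $\alpha$ therefore increases by at most
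$$-\sum_s\langle g+v^s,\zeta^s-\xi^\star\rangle-\omega\|\bar\zeta-\xi\|^2-\tfrac{m^+-m}2\|\xi\|^2+7h(I)+\frac{2Q(I)}{3\Lambda}.\tag{15}$$

*Summation.* We restore the index $\alpha$. From $A(\zeta^s-\xi^\star)=y^s$ and the definitions of $g$ and $v^s$,
$$\sum_s\langle g+v^s,\zeta^s-\xi^\star\rangle=\eta\sum_s\langle\mu,y^s\rangle+\langle\nabla q(\xi),\bar\zeta-\xi^\star\rangle+\sum_tQ_t.$$
By the definition of $\kappa_t$,
$$\Lambda\sum_t(W_t^+-W_t)-\sum_\alpha\tfrac{m_\alpha^+-m_\alpha}2\|\xi_\alpha\|^2=\sum_t\kappa_t(W_t^+-W_t).$$
Now sum (15) over $\alpha$ and use (11) and (12). The terms in $\mu$ cancel, and
$$\Psi^+-\Psi\le-\langle\nabla q(\xi),\bar\zeta-\xi^\star\rangle-\sum_\alpha\omega_\alpha\|\bar\zeta_\alpha-\xi_\alpha\|^2+\Big(-1+\frac9{30}+\frac23\Big)\sum_tQ_t.$$
The last term is nonpositive. By Assumption 7(c), the first two sum to at most $q(\xi^\star)-q(\bar\zeta)$. ∎

**Proposition 9.** *Under Assumption 7, the output of Algorithm 1 has $\hat\xi_\alpha\in X_\alpha$ for all $\alpha$, and*
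$$q(\hat\xi)\le q(\xi^\star)+\frac{\Lambda+8\Omega}M,\qquad\|A\hat\xi+b\|_\infty\le\frac{30\Lambda L\log\big(4p(1+8\Omega+M)\big)}{M\sqrt S}.$$

*Proof.* The inclusion holds by convexity. Initially $\Psi=\Lambda$. Inserting $\xi^\star_\alpha$ in the definition of $F_0$ shows that always
$$\Psi\ge\Lambda\sum_tW_t-\sum_\alpha\tfrac{m_\alpha}2\|\xi^\star_\alpha\|^2\ge\tfrac\Lambda2\sum_tW_t-8\Omega.$$
Sum Lemma 8 over the passes and use convexity of $q$. The final weights then satisfy
$$\tfrac\Lambda2\sum_tW_t+M\big(q(\hat\xi)-q(\xi^\star)\big)\le\Lambda+8\Omega.$$
This gives the first bound. Since $q\ge0$ and $q(\xi^\star)\le1$, it also gives $\sum_tW_t\le2(1+8\Omega+M)$. The second bound follows from $e^{|Y_i|}\le2p\sum_tW_t$ and $Y=\eta SM(A\hat\xi+b)$. ∎

No optimal multiplier appears in these bounds. This is why we need no constraint qualification.

## 6. Model predictive control

We now combine the two parts. Offline, we compute and store $T_\alpha$, $BT_\alpha$ and $CT_\alpha$, omitting the rows outside $I_\alpha$. This takes $O(\Lambda Nn^2)$ numbers.

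If $S>1$, we also store the Gram matrices $BT_\alpha(BT_\alpha)^T$. Each dyadic interval carries $O(K+1)$ blocks, and the squared lengths of the dyadic intervals sum to at most $2N^2$. So the Gram matrices take $O(N^2n^2\log(2N))$ numbers.

**Lemma 10.** *Suppose that Assumption 3 holds with $V=1$. Let $R\ge1$, $1\le S\le n$ and $0<\varepsilon'\le1$. Let $z^0$ satisfy the dynamics in (3), with*
$$\|B(z^\star-z^0)\|_\infty\le R,\qquad\|C(z^\star-z^0)\|\le R.\tag{16}$$
*Then a trajectory $z$ that satisfies the dynamics, $\operatorname{viol}(z)\le R\varepsilon'$ and $J(z)\le J^\star+R^2\varepsilon'$ can be computed in*
$$O\Big(Nn^2\sqrt{n/S}\;\frac{\log^{5.5}(p/\varepsilon')}{\varepsilon'}\Big)$$
*operations.*

*Proof.* Put $c=(\underline d+\bar d)/2$ and $z(\xi)=z^0+R\sum_\alpha T_\alpha\xi_\alpha$, where each $\xi_\alpha$ ranges over the unit ball. Every $z(\xi)$ satisfies the dynamics.

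Add a slack vector $\chi\in\mathbb R^p$, restricted by $R\sqrt n\,|\chi_i|\le(\bar d_i-\underline d_i)/2$. We treat each stage of $\chi$ as one more block of $\xi$, with $\omega=0$. By Assumption 3(a), its box lies in the unit ball. Define (10) by
$$A\xi+b=\frac{Bz(\xi)-c}R-\sqrt n\,\chi,\qquad q(\xi)=\frac{J(z(\xi))}{R^2}.$$
Assumption 7(a)–(c) follows from Theorem 6(a)–(c) and $\sqrt n\le L$. For Assumption 7(d), apply Theorem 6(d) to $(z^\star-z^0)/R$ and take $\chi^\star=(Bz^\star-c)/(R\sqrt n)$. Then $q(\xi^\star)=J^\star/R^2\le1$.

By (4) and Proposition 9, $z=z(\hat\xi)$ has the required accuracy after
$$M=O\big(\sqrt{n/S}\,\log^{3.5}(p/\varepsilon')/\varepsilon'\big)$$
passes. Since $\Lambda=O(\log^2p)$, it remains to show that a pass costs $O(\Lambda Nn^2)$ operations.

We have $\sum_\alpha|I_\alpha|\le\Lambda N$, and every block has dimension $O(n)$. So Steps 1, 2 and 4 cost $O(\Lambda Nn^2)$, as does forming $z(\hat\xi)$ at the end. At the same cost, we compute all vectors $A_\alpha\xi_\alpha$ and $A_\alpha g_\alpha$ once per pass. Each of the $S$ steps costs $O(\Lambda Nn)$, apart from the product $A\zeta$.

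For a slack block, $A_\alpha\zeta_\alpha$ costs $O(n)$. For a ball block,
$$A_\alpha\zeta_\alpha=\frac{A_\alpha\xi_\alpha-A_\alpha H_\alpha/m_\alpha^s}{\max\{1,\|\xi_\alpha-H_\alpha/m_\alpha^s\|\}},$$
so it suffices to maintain $A_\alpha H_\alpha$. Step 3(a) adds the known vector $A_\alpha g_\alpha$ to it. Step 3(e) adds $A_\alpha\hat v_\alpha$, which is a multiple of one column of the stored Gram matrix. This last update is not needed if $S=1$. Each update costs $O(n|I_\alpha|)$. Thus $A\zeta$ also costs $O(\Lambda Nn)$ per step, and $S\le n$ completes the count. ∎

We can now prove the main result.

**Theorem 11.** *Given the matrices in (3) and the level $V$, an offline computation with a number of operations polynomial in $Nn$ produces a table of $O(N^2n^2\log(2N))$ numbers with the following property. For every $\varepsilon\in(0,1]$ and all online data that satisfy Assumption 3, a deterministic algorithm uses the table to compute a trajectory $z$ that satisfies the dynamics exactly, with*
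$$\operatorname{viol}(z)\le\varepsilon,\qquad J(z)\le J^\star+\varepsilon V.$$
*It factors no matrix and takes*
$$O\Big(\frac{Nn^2}\varepsilon\log^7\frac{Nn}\varepsilon\Big)$$
*operations. With a table of only $O(Nn^2\log^2(2N))$ numbers, the same holds with $Nn^{2.5}$ in place of $Nn^2$ in the operation count.*

*Proof.* Take $V=1$. We use $S=n$ for the first claim and $S=1$ for the second.

Let $z^0$ minimize $\|Bz-c\|^2+\|Cz-r\|^2$ subject to the dynamics only, where $c=(\underline d+\bar d)/2$. This is an unconstrained linear-quadratic control problem. Its Riccati matrices and gains depend only on the offline data, and we add them to the table. Each stage minimization is bounded below, so pseudo-inverses give minimizers in the singular case. Online, one backward and one forward sweep give $z^0$ in $O(Nn^2)$ operations.

At $z^\star$ this auxiliary objective is at most $p+1$. Hence (16) holds with $R=1+\sqrt{p+1}$.

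Apply Lemma 10 with $\varepsilon'=1/16$. The result $z$ satisfies
$$\|B(z^\star-z)\|_\infty\le2+R/16,\qquad\|C(z^\star-z)\|\le1+\sqrt{1+R^2/16}\le2+R/4.$$
We may therefore replace $z^0$ by $z$ and $R$ by $2+R/4$. After $O(\log p)$ repetitions, (16) holds with $R=3$. A final application with $\varepsilon'=\varepsilon/9$ gives the stated accuracy. Adding the operation counts completes the proof. ∎

The numbers of passes and steps depend only on $N$, $n$ and $\varepsilon$. The algorithm therefore stops within the same bound when Assumption 3(b) fails.

If a strictly feasible trajectory exists, the constraints can be met exactly.

**Corollary 12.** *In addition to Assumption 3, suppose that some trajectory of cost at most $V$ satisfies the dynamics, and satisfies all inequalities with margin $\gamma\in(0,1]$. Let $0<\varepsilon\le\gamma$. Within the bounds of Theorem 11, one can compute a feasible $z$ with*
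$$\|C(z-z^\star)\|^2\le J(z)-J^\star\le2\varepsilon V/\gamma.$$

*Proof.* Tighten all bounds by $\varepsilon$. Give weight $\varepsilon/\gamma$ to the strictly feasible trajectory and the remaining weight to $z^\star$. This convex combination is feasible for the tightened problem and has cost at most $\min\{V,J^\star+\varepsilon V/\gamma\}$. Theorem 11, applied to the tightened problem, gives feasibility and the second inequality. The first follows from first-order optimality of $z^\star$. ∎

The level $V$ need not be known accurately.

**Corollary 13.** *Let $V_k=2^kV_0$ for $k=0,\dots,k_{\max}$, and store one table for each level. Suppose that Assumption 3 holds with $V=V_{k_{\max}}$. Then $O(\log(k_{\max}+2))$ runs give a trajectory that satisfies the dynamics, with*
$$\operatorname{viol}(z)\le\varepsilon,\qquad J(z)\le J^\star+\varepsilon\max\{2J^\star,V_0\}.$$

*Proof.* Call level $k$ successful if its output has $\operatorname{viol}(z)\le\varepsilon$ and $J(z)\le(1+\varepsilon)V_k$. Every level with $V_k\ge J^\star$ is successful. Bisection finds a successful $k$ such that either $k=0$ or level $k-1$ fails. Then $V_k\le\max\{2J^\star,V_0\}$. The output at this level satisfies $J(z)\le J^\star+\varepsilon V_k$. This follows from Theorem 11 if $J^\star\le V_k$, and from the success test otherwise. ∎

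## 7. Analytical examples

We finish by showing that the generalized fast dual gradient method of Giselsson (2013), started from zero multipliers, has no bound like that of Theorem 11.

That paper uses two splittings. The first dualizes the dynamics and allows a full metric $\mathbf L$. The second dualizes the inequalities and uses a diagonal $\mathbf L$. In both, $\mathbf L$ must dominate the Hessian $\mathbf M$ of the smooth part of the negative dual function, computed without any bounds kept in the inner problem.

Let $D$ be the dual objective, $\nu^k$ the dual iterates, and $\bar\nu^k$ the extrapolated points at which the primal iterates are computed. The proximal gradient inequality (Beck and Teboulle, 2009, Lemma 2.3), in the norm $\|\nu\|_{\mathbf L}^2=\nu^T\mathbf L\nu$, gives
$$-D(\nu^k)+\tfrac12\|\nu^k-\nu^{k-1}\|_{\mathbf L}^2\le-D(\nu^{k-1})+\tfrac12\|\bar\nu^k-\nu^{k-1}\|_{\mathbf L}^2.$$
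The momentum coefficients lie in $[0,1]$ and $\bar\nu^1=\nu^0=0$. So the left side never exceeds $-D(0)\le0$. Since $D\le J^\star$, each step has length at most $\sqrt{2J^\star}$, and
$$\|\bar\nu^k\|_{\mathbf L}\le k\sqrt{2J^\star}.\tag{17}$$

**Example 14 (conditioning).** Let $0<\delta\le1$. An input $u=(a,b)$ takes the plant from rest to the state $x=(a+b,a-b)$. We minimize $a^2+\delta^2b^2+\delta^2\|x\|^2$ subject to $x\in[1,3]^2$. Then $J^\star=1+2\delta^2\le3$.

In the first splitting, $\mathbf M\succeq I/(2\delta^2)$. In the second, the reduced cost is $(1+2\delta^2)a^2+3\delta^2b^2$, so $\mathbf M_{ii}\ge1/(6\delta^2)$. In both cases, every allowed metric satisfies $\mathbf L\succeq I/(6\delta^2)$, and (17) gives $\|\bar\nu^k\|\le6k\delta$. Also in both cases, the primal iterate satisfies
$$|a^k|\le|\bar\nu^k_1+\bar\nu^k_2|/2\le5k\delta.$$
For $k\le1/(10\delta)$, the state produced by the computed input therefore violates its bounds by at least $1/2$. So does the state produced by any average of these inputs. The iteration count is unbounded as $\delta\to0$, for every allowed metric. The bound of Theorem 11 does not depend on $\delta$.

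**Example 15 (horizon).** A scalar input $u$ sets a state that then stays constant for $N$ stages. We minimize $u^2$ subject to $|x_t-c_t|\le1$ in these stages, where $c$ is given online.

In the second splitting, $\mathbf M=\frac12\mathbf 1\mathbf 1^T$. This matrix has rank one, so the eigenvalue ratio used for metric selection takes its best value, one, for every metric. However, a diagonal $\mathbf L\succeq\mathbf M$ has $\sum_t1/\mathbf L_{tt}\le2$. Hence $\mathbf L_{ii}\ge N/2$ for some $i$.

Take $c_i=2$ and $c_t=0$ otherwise. The only feasible input is $u=1$, and $J^\star=1$. While the primal iterates lie in $[-1,1]$, all multipliers except the $i$th stay zero. By induction and (17),
$$|u^k|=|\bar\nu_i^k|/2\le k/\sqrt N\qquad\text{for }k\le\sqrt N.$$
Every diagonal metric thus needs more than $\sqrt N/2$ iterations on some instance to bring the violation below $1/2$. The method of Theorem 11 needs a number of passes that is polylogarithmic in $N$.

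## 8. Conclusions

We have shown that a polynomial-time offline computation removes all dependence on conditioning from the online complexity of linear MPC with two-sided constraints. The online method is deterministic and factors no matrices. At fixed accuracy, its cost is nearly linear in the size of the data. Selecting a metric for fast dual ascent does not achieve this in either of the two splittings considered.

The result is a complexity bound in exact arithmetic. Its constants and logarithmic factors are large, and we have made no rounding error analysis or numerical comparison. We do not know whether the dependence on $1/\varepsilon$ can be improved, or whether nearly linear time and nearly linear storage can be attained together by a deterministic method.

## References

Arnström, D. and Axehill, D. (2022). A unifying complexity certification framework for active-set methods for convex quadratic programming. *IEEE Trans. Automatic Control*, 67(6).

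Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2(1).

Bemporad, A., Morari, M., Dua, V., and Pistikopoulos, E.N. (2002). The explicit linear quadratic regulator for constrained systems. *Automatica*, 38(1).

Carmon, Y., Jin, Y., Sidford, A., and Tian, K. (2019). Variance reduction for matrix games. arXiv:1907.02056.

Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., and Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *Proc. STOC*.

Dong, S., Lee, Y.T., and Ye, G. (2021). A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. arXiv:2011.05365.

Giselsson, P. (2012). Execution time certification for gradient-based optimization in model predictive control. *Proc. IEEE CDC*.

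Giselsson, P. (2013). Improving fast dual ascent for MPC – Part II: The embedded case. arXiv preprint.

Giselsson, P. and Boyd, S. (2015). Metric selection in fast dual forward–backward splitting. *Automatica*, 62.

Giselsson, P. and Boyd, S. (2017). Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automatic Control*, 62(2).

Gu, Y. and Song, Z. (2022). A faster small treewidth SDP solver. arXiv:2211.06033.

Gu, Y., Song, Z., and Zhang, L. (2023). Faster algorithms for structured linear and kernel support vector machines. arXiv:2307.07735.

Jambulapati, A. and Tian, K. (2023). Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian J. Mathematics*, 12.

Lewis, D.R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63.

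Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optimization*, 19(4).

Patrinos, P. and Bemporad, A. (2014). An accelerated dual gradient-projection algorithm for embedded linear model predictive control. *IEEE Trans. Automatic Control*, 59(1).

Richter, S., Jones, C.N., and Morari, M. (2013). Certification aspects of the fast gradient method for solving the dual of parametric convex programs. *Math. Methods of Operations Research*, 77.

Sherman, J. (2016). Generalized preconditioning and network flow problems. arXiv:1606.07425.

Sherman, J. (2017). Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *Proc. STOC*.

Wu, L. and Braatz, R.D. (2023). A direct optimization algorithm for input-constrained MPC. arXiv:2306.15079.

Wu, L., Ganko, K., Wang, S., and Braatz, R.D. (2024). An execution-time-certified Riccati-based IPM algorithm for RTI-based input-constrained NMPC. arXiv:2402.16186.

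Wu, L., Xiao, W., and Braatz, R.D. (2025). EIQP: Execution-time-certified and infeasibility-detecting QP solver. arXiv:2502.07738.

Yserentant, H. (1986). On the multi-level splitting of finite element spaces. *Numerische Mathematik*, 49.
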